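# Link Prediction Thresholds for Embeddings Learned by Node2Vec

Claude

*Autonomous unpublished manuscript*

## Abstract

The node2vec loss determines an embedding only up to a rotation. Clustering is unaffected by this rotation, but the standard link predictor, logistic regression on the Hadamard product of two embedding vectors, is not. We ask what the rotation costs. For a full-rank stochastic block model with $\kappa$ communities, dimension $\kappa$ suffices to recover the communities. We show that in a uniformly random frame the Hadamard predictor attains the Bayes risk if and only if the dimension is at least $\kappa(\kappa+1)/2-1$, unless the plain inner product is already optimal. Our main result shows that no other edge feature or classifier avoids the quadratic cost. When the connection probabilities are independent and log-normal, every family of classifiers with VC dimension $o(\kappa^2)$ performs at chance level. Rotating the same embedding to its principal axes restores optimal accuracy with $\kappa$ weights.

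## 1 Introduction

Node embeddings such as DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) are trained once and then reused for several tasks. Training produces a centered vector $u_i$ and a context vector $v_i$ in $\mathbb R^d$ for each node, and usually only $u_i$ is kept. Communities are found by clustering the $u_i$. Links are predicted by passing a function of $(u_i,u_j)$ to a classifier, most often the coordinatewise, or Hadamard, product.

Davison, Morgan and Ward (2023) proved that the first use is sound. On a stochastic block model (SBM), the $u_i$ converge up to a common rotation to vectors indexed by the communities, so k-means is weakly consistent. In their Appendix D.2 they remark that the Hadamard product resists this analysis because it depends on the rotation.

The rotation is not chosen by the data: under gradient descent from a Gaussian initialization it is uniformly distributed. This raises a question. *Does the rotation actually harm link prediction, and how large must the embedding or the classifier be to make up for it?* We show that it can separate optimal prediction from random guessing, and that the size needed is quadratic in the number of communities.

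### 1.1 Summary of main results

For a block model with random parameters, our results take the following form. Write $\Phi$ for the standard normal distribution function.

**Theorem 1.** (Informal) *Consider an SBM with $\kappa$ equally likely communities, whose log connection probabilities are independent Gaussians with standard deviation $\mu$ off the diagonal. Embed it with node2vec in dimension $d\ge\kappa$, in a uniformly random frame. Let the number of nodes tend to infinity, and then let $\kappa\to\infty$. Then k-means recovers the communities, and the best possible link prediction accuracy tends to $\Phi(\mu/2)$. Moreover:*

- *(a) In any family of classifiers of $(u_i,u_j)$ with VC dimension $o(\kappa^2)$, the best accuracy tends to $1/2$. This includes linear classifiers of Hadamard features when $d=o(\kappa^2)$.*
- *(b) Logistic regression on Hadamard features attains the Bayes risk if and only if $d\ge\kappa(\kappa+1)/2-1$.*
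- *(c) After the embedding is rotated to its principal axes, Hadamard features reach accuracy $\Phi(\mu/2)$ already at $d=\kappa$.*

To see why, let $M$ be the $\kappa\times\kappa$ limit of the inner products $\langle u_i,v_j\rangle$. This matrix is close to the log-odds of an edge, up to a constant. The centered vectors alone have Gram matrix $|M|=(M^2)^{1/2}$. The whole of $|M|$ determines $M$ up to $\kappa$ signs, which gives (c). We show that, in contrast, a $\delta\kappa\times\delta\kappa$ corner of $|M|$ says almost nothing about the same corner of $M$ when $\delta$ is small. In a random frame, that corner of $|M|$ is all the information carried by the corresponding vectors, and (a) follows.

Our contributions are:

i) an exact dimension threshold for Hadamard link prediction, valid for every SBM with invertible $M$;

ii) a lower bound of order $\kappa^2$ that covers all edge features and classifiers at once, with a matching upper bound;

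iii) a label-free change of frame that reduces the cost from quadratic to linear.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples and Section 5 lists what remains open.

### 1.2 Related Works

Guarantees for random walk embeddings mostly concern community recovery (Davison, Morgan and Ward, 2023; Zhang and Tang, 2024; Harker and Bhaskara, 2024; Kojaku et al., 2024). Chen, Wang and He (2026) study the direction opposite to ours, from link prediction to community detection.

It is well understood that a Euclidean inner product cannot represent negative eigenvalues, and that signed inner products can (Rubin-Delanchy et al., 2022; Davison and Austern, 2023). Part (c) uses this idea. Zhu et al. (2024) recommend trainable decoders over the dot product under heterophily, including the weighted Hadamard product. Our results show how large such a decoder must be when the embedding is trained first.

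The closest idea is that rotation invariance makes learning expensive. It is due to Ng (2004). Li, Zhang and Arora (2021) showed that orthogonally equivariant algorithms need $\Omega(d^2)$ samples to learn the sign of an indefinite quadratic form of Gaussian inputs. There the inputs are independent of the form. Here there are only $\kappa$ limiting vectors, and together they determine the form up to $\kappa$ signs. Handling this dependence is the main difficulty.

A fixed number of entries of a function of a Wigner matrix have known joint limits (Pizzo, Renfrew and Soshnikov, 2012). We need to control order $\kappa^2$ entries on the large deviation scale. For this we expose the matrix one row at a time, as Bubeck and Ganguly (2018) do for Wishart matrices.

## 2 Framework

Write $J=\mathbf 1\mathbf 1^T$ and $N=\kappa(\kappa+1)/2$. On matrices, $\exp$ and $\log$ act entrywise, while $|\cdot|$, $\operatorname{sgn}$ and square roots act on the spectrum.

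### 2.1 Probabilistic models for link prediction

Each of $n$ nodes independently receives a label $c(i)\in[\kappa]$ with law $\pi$, where $\kappa\ge2$ and all $\pi_l>0$. Edges appear independently with probabilities $\rho_nP_{c(i),c(j)}$. Here $P$ is symmetric with positive entries, and $\log n/n\ll\rho_n\ll1$. Put $\widetilde P_l=\sum_m\pi_mP_{lm}$ and $\bar P=\sum_l\pi_l\widetilde P_l$.

In the *log-normal model*, $\pi$ is uniform and $P=\exp(\mu W)$ for a fixed $\mu>0$. The matrix $W$ is drawn from the Gaussian orthogonal ensemble (GOE). That is, it is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it.

### 2.2 Obtaining embeddings from node2vec

Let $U,V\in\mathbb R^{n\times d}$ have rows $u_i,v_i$, with $d\ge\kappa$ fixed as $n\to\infty$. We use three properties.

- **(A1)** For an invertible symmetric $M\in\mathbb R^{\kappa\times\kappa}$, we have $n^{-2}\sum_{i,j}(\langle u_i,v_j\rangle-M_{c(i),c(j)})^2\to0$ in probability.
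- **(A2)** $U^TU=V^TV$.
- **(A3)** Given the graph and labels, $(UO,VO)$ has the same law as $(U,V)$ for every $O\in O(d)$.

The convergence in (A1) is Theorem 2 of Davison, Morgan and Ward (2023), which concerns minimizers of the node2vec loss over suitable norm balls. With walk parameters $p=q=1$ and unigram exponent $\alpha=1$, their limit is

$$M_{lm}=\log\frac{P_{lm}\bar P}{L\,\widetilde P_l\widetilde P_m},\tag{1}$$

where $L\ge1$ is the ratio of negative to positive samples. In the log-normal model we always use (1), and assume (A1)–(A3) conditionally on $W$. This $M$ is almost surely invertible (Appendix B.3).

Property (A2) is the balancing convention of the same paper. Property (A3) holds for gradient descent and stochastic gradient descent from a centered Gaussian initialization with i.i.d. entries, since the updates commute with right multiplication by $O$. All three hold if one balances a minimizer and picks uniformly among its rotations.

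### 2.3 Using embeddings for link prediction

A test example has a fair label $y\in\{0,1\}$ and a pair $i\ne j$. The pair is drawn with probability proportional to $P_{c(i),c(j)}$ if $y=1$, and uniformly if $y=0$. This is the sparse limit of balanced sampling from held-out edges and non-edges.

The *Hadamard score* is $b+\sum_{k=1}^dw_ku_{ik}u_{jk}$. Let $\mathcal R_n(w,b)$ be its expected logistic loss on a test example, given the embedding and communities. With $\ell(s)=\log(1+e^{-s})$, a score $S_{lm}$ that depends only on the communities has limiting risk

$$\mathcal R(S)=\frac12\sum_{l,m}\pi_l\pi_m\Big\{\frac{P_{lm}}{\bar P}\ell(S_{lm})+\ell(-S_{lm})\Big\}.$$

The unique minimizer is $\Lambda=\log(P/\bar P)$, and $\mathcal R^*=\mathcal R(\Lambda)$ is the Bayes risk.

A *link classifier* is a measurable map $\phi:\mathbb R^d\times\mathbb R^d\to\{0,1\}$. It includes the choice of edge feature. If community $l$ is represented by row $x_l$ of a matrix $X$, its accuracy is

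$$\operatorname{acc}(\phi;X)=\frac12+\frac12\sum_{l,m}\pi_l\pi_m\Big(\frac{P_{lm}}{\bar P}-1\Big)\phi(x_l,x_m).\tag{2}$$

We make the usual measurability assumption for suprema over families of classifiers.

## 3 Results

The proofs are in the supplement.

### 3.1 Asymptotic distribution of the embeddings

We first extend the limit theorem of Davison, Morgan and Ward (2023, Theorem 3) from $d=\kappa$ to $d\ge\kappa$, keeping track of the frame. With $\Pi=\operatorname{diag}(\pi)$, define

$$M_\pi=\Pi^{1/2}M\Pi^{1/2},\qquad X_0=\Pi^{-1/2}|M_\pi|^{1/2},\qquad\Gamma=X_0X_0^T.$$

For uniform $\pi$ we have $\Gamma=|M|$. Let $Q$ consist of the first $\kappa$ rows of an independent Haar matrix in $O(d)$, and let $X=X_0Q$ have rows $x_l$.

**Proposition 2.** *Under (A1)–(A3), the embeddings can be coupled with $Q$ so that $n^{-1}\sum_i\|u_i-x_{c(i)}\|^2\to0$ in probability.*

The $x_l$ are distinct, so k-means is weakly consistent for every $d\ge\kappa$, by Theorem 4 of that paper.

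### 3.2 Guarantees for Hadamard features

**Theorem 3.** *Under (A1)–(A3), $\inf_{w,b}\mathcal R_n(w,b)$ converges in distribution to a random variable $R_d\ge\mathcal R^*$.*

- *(i) If $\Lambda\in\operatorname{span}\{J,\Gamma\}$, then $R_d=\mathcal R^*$ for every $d\ge\kappa$.*
- *(ii) Otherwise, $R_d=\mathcal R^*$ almost surely when $d\ge N-1$, and $R_d>\mathcal R^*$ almost surely when $\kappa\le d\le N-2$.*

In case (i), an affine function of $\langle u_i,u_j\rangle$ is already optimal. So whenever training individual weights can help at all, optimality requires $N-1$ dimensions.

### 3.3 A lower bound for all classifiers

Theorem 3 does not say how large the loss below the threshold is, or whether another classifier avoids it. Our main result addresses both points.

**Theorem 4.** *Fix $\mu>0$, $L\ge1$ and $t>0$. There is $c_t>0$ such that the following holds in the log-normal model. For each $\kappa$, choose any $d\ge\kappa$, any $\eta\ge0$, and any deterministic family $\mathcal F$ of link classifiers with VC dimension at most $c_t\kappa^2$. Let $G$ be an independent $\kappa\times d$ standard Gaussian matrix. Then*

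$$\mathbb P\Big(\sup_{\phi\in\mathcal F}\operatorname{acc}(\phi;X+\eta G)>\frac12+t\Big)\to0\qquad\text{as }\kappa\to\infty.$$

The main case is $\eta=0$. The supremum is taken after $P$ and $X$ are known, so neither more training data nor a better optimizer can help.

The order $\kappa^2$ is sharp for every $d\ge\kappa$. The first $\kappa$ columns of $X$ are almost surely linearly independent, so a symmetric bilinear form in those coordinates reproduces $\Lambda$. The signs of such forms have VC dimension at most $N$.

The bound passes to finite networks. Let $\operatorname{Acc}_n(\phi)$ be the probability that $\phi$ labels a test example correctly, given the embedding and communities.

**Corollary 5.** *After decreasing $c_t$ if necessary,*

$$\lim_{\kappa\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{\phi\in\mathcal F}\operatorname{Acc}_n(\phi)>\frac12+2t\Big)=0$$

*in each of the following cases:*

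- *(i) $\mathcal F$ consists of all thresholded Hadamard scores, and $d\le c_t\kappa^2$;*
- *(ii) $\mathcal F$ is as in Theorem 4, and each input vector receives independent $N(0,\eta^2I)$ noise, where $\eta>0$ is arbitrarily small but does not depend on $n$.*

The noise in (ii) only rules out classifiers that read information from the vanishing errors allowed by (A1).

### 3.4 Removing the rotation

**Proposition 6.** *Assume (A1)–(A3), and that no two eigenvalues of $M_\pi$ sum to zero. Rotate $U$ so that $U^TU$ is diagonal. Then there are weights $w_k\in\{-1,0,1\}$ such that*

$$\frac1{n^2}\sum_{i,j}\Big|\sum_kw_ku_{ik}u_{jk}-M_{c(i),c(j)}\Big|\to0\quad\text{in probability.}$$

*Under (1), adding the single feature $\log\deg(i)+\log\deg(j)$ gives the Bayes risk in the limit. In the log-normal model the eigenvalue condition holds almost surely. There, without the extra feature, thresholding at $-\log L$ gives the optimal accuracy $\Phi(\mu/2)$ as $n\to\infty$ and then $\kappa\to\infty$.*

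This does not contradict Theorem 4, because the principal axes are computed from all rows of $U$ together.

## 4 Examples

**Planted partitions.** Here $\Lambda$ and $\Gamma$ both lie in $\operatorname{span}\{I,J\}$, so case (i) of Theorem 3 applies. The usual benchmark therefore cannot show the effect.

**Paired communities.** Take an even number $\kappa\ge4$ of equally likely communities and match them in pairs. Let $P_{lm}=\tilde p$ for matched communities and $P_{lm}=\tilde q\ne\tilde p$ otherwise. Then $\Gamma\in\operatorname{span}\{I,J\}$ but $\Lambda$ is not, so case (ii) applies. In case (ii), the common choice $d=128$ attains the Bayes risk only for $\kappa\le15$, although it separates up to $128$ communities.

**The log-normal model.** For $\mu=5$ the optimal accuracy exceeds $99\%$. A linear classifier on any of the four edge features of Grover and Leskovec (2016) has VC dimension at most $d+1$. Its accuracy on the limiting embedding therefore tends to $50\%$ when $d=o(\kappa^2)$. The same holds for ReLU networks of bounded depth with $o(\kappa^2/\log\kappa)$ weights, since $p$ weights give VC dimension $O(p\log p)$ (Bartlett et al., 2019).

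## 5 Conclusion and Future Work

The rotation left free by node2vec is harmless for clustering, but it can raise the size needed for link prediction from order $\kappa$ to order $\kappa^2$. One singular value decomposition removes this cost.

Our results are asymptotic, and we report no experiments. We do not prove that gradient descent reaches an embedding satisfying (A1) and (A2). Property (A3) need not hold for coordinatewise optimizers such as Adam, or for initializations that are not spherically symmetric. Theorem 4 uses Gaussian $W$ and $\alpha=1$, and we expect both restrictions to be removable. The exact accuracy of Hadamard features when $d/\kappa^2$ tends to a constant below $1/2$ is open.

---

# Supplemental Materials

## A Additional Notation

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The space $\operatorname{Sym}(\kappa)$ of symmetric matrices carries the Frobenius inner product and its Lebesgue measure. For $A\subseteq[\kappa]$, $H_{AA}$ is a principal submatrix, and $Y^{\rm off}$ lists the entries of $Y$ below the diagonal.

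In Appendix C, $\kappa$ is large and $C$ denotes constants depending only on $\mu$ and $L$. We put $D_l=\sum_mP_{lm}$, $D=\sum_lD_l$ and $c_0=\mu^2/2+\log L>0$. Also $\bar e=\mathbf 1/\sqrt\kappa$ and $W_0=(I-\bar e\bar e^T)W(I-\bar e\bar e^T)$.

In the log-normal model, (1) becomes

$$M_{lm}=\log\frac{P_{lm}D}{LD_lD_m}=\mu W_{lm}-c_0-\Delta_l-\Delta_m,\tag{S1}$$

where

$$\Delta_l=\log\frac{D_l}{\kappa e^{\mu^2/2}}-\frac12\log\frac{D}{\kappa^2e^{\mu^2/2}}.$$

The variable $D_l/(\kappa e^{\mu^2/2})-1$ has second moment $O(\kappa^{-1})$ and fourth moment $O(\kappa^{-2})$. Hence $\max_l|\Delta_l|=o_p(1)$ and $\|\Delta\|=O_p(1)$.

## B Proof of Proposition 2, Theorem 3 and Proposition 6

### B.1 Convergence of the embedding vectors

*Proof of Proposition 2.* Stack $Z=\binom UV$ and $Z'=\binom U{-V}$. By (A2), $Z^TZ'=0$. Hence $ZZ^T$ is the positive part of

$$ZZ^T-Z'Z'^T=2\begin{pmatrix}0&UV^T\\VU^T&0\end{pmatrix}.$$

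Form $X_0$ and $X_0\operatorname{sgn}(M_\pi)$ with the empirical proportions in place of $\pi$. Repeat their rows according to the labels and pad with zero columns. This gives a balanced factorization of $(M_{c(i),c(j)})_{ij}$, whose stacked matrix we call $Z_*$.

Taking the positive part is a projection onto a convex set, so it is $1$-Lipschitz in Frobenius norm. By (A1), $\|ZZ^T-Z_*Z_*^T\|_F=o_p(n)$. The difference has rank at most $2d$, so its trace norm is also $o_p(n)$.

Put $B_1=ZZ^T$ and $B_2=Z_*Z_*^T$. Then

$$\min_{O\in O(d)}\|ZO-Z_*\|_F^2=\operatorname{tr}B_1+\operatorname{tr}B_2-2\|B_1^{1/2}B_2^{1/2}\|_*\le\|B_1^{1/2}-B_2^{1/2}\|_F^2\le\|B_1-B_2\|_*.$$

The last step is the inequality of Powers and Størmer (1970) for positive semidefinite matrices.

The empirical proportions converge to $\pi$. So the rows of some rotation $U^\circ$ of $U$ converge in mean square to the corresponding rows of $(X_0,0)$. By (A3) and invariance of Haar measure, $U$ has the conditional law of $U^\circ O$ with $O$ an independent Haar matrix. Take $Q$ to be its first $\kappa$ rows. ∎

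### B.2 The span of the Hadamard features

Let $q_1,\dots,q_d\in\mathbb R^\kappa$ be the columns of $Q$. It is classical that generic rank-one matrices are linearly independent. The next lemma accounts for the constraint $\sum_kq_kq_k^T=I$.

**Lemma S1.** *Fix $h\in\mathbb R^\kappa\setminus\{0\}$ and a symmetric $\Lambda'\notin\operatorname{span}\{I,hh^T\}$. Almost surely:*

- *(a) if $d\ge N-1$, then $hh^T$ and the $q_kq_k^T$ span $\operatorname{Sym}(\kappa)$;*
- *(b) if $\kappa\le d\le N-2$, then $hh^T$, $\Lambda'$ and the $q_kq_k^T$ are linearly independent.*

*Proof.* Each claim says that some minor, a polynomial in $Q$, is nonzero. The analytic manifold $\{QQ^T=I\}$ is connected when $d>\kappa$. When $d=\kappa$, its two components are exchanged by negating a column, which preserves every $q_kq_k^T$. So one example of $Q$ suffices for each claim. In (a) we may take $d=N-1$ and pad with zero columns.

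Let $\mathcal E=\operatorname{span}\{hh^T\}$ in (a), and $\mathcal E=\operatorname{span}\{hh^T,\Lambda'\}$ in (b). We first find an orthonormal basis in which no nonzero element of $\mathcal E$ is diagonal. In (a), take any basis with two vectors not orthogonal to $h$.

In (b) we have $\kappa\ge3$. Some unit vector $z\perp h$ is not an eigenvector of $\Lambda'$. Otherwise $\Lambda'$ would be scalar on $h^\perp$, and so would lie in $\operatorname{span}\{I,hh^T\}$. Choose orthonormal $x,y\in z^\perp$ with $x^Th$, $y^Th$ and $x^T\Lambda'z$ all nonzero, and complete $x,y,z$ to a basis. If $s\,hh^T+s'\Lambda'$ is diagonal in this basis, its $(x,z)$ entry gives $s'=0$. Its $(x,y)$ entry then gives $s=0$.

Call the basis $g_1,\dots,g_\kappa$. Its outer products are independent modulo $\mathcal E$. Rank-one matrices span $\operatorname{Sym}(\kappa)$ and $d+\dim\mathcal E\le N$, so we can add vectors $g_{\kappa+1},\dots,g_d$ and keep this independence.

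Put $S_\epsilon=I+\epsilon^2\sum_{k>\kappa}g_kg_k^T$. Define $q_k=S_\epsilon^{-1/2}g_k$ for $k\le\kappa$, and $q_k=\epsilon S_\epsilon^{-1/2}g_k$ for $k>\kappa$. Then $QQ^T=I$. Independence is an open condition and ignores nonzero scalars, so it persists for small $\epsilon>0$. ∎

*Proof of Theorem 3.* Use the coupling of Proposition 2 and condition on $Q$. Put $S(w,b)=bJ+X\operatorname{diag}(w)X^T$. Since $\ell$ is $1$-Lipschitz, $\mathcal R_n(w,b)\to\mathcal R(S(w,b))$ in probability for each $(w,b)$. Minimizing over the score of each pair separately gives $\inf\mathcal R_n\ge\mathcal R^*-o_p(1)$. Thus $\inf\mathcal R_n\to\mathcal R^*$ whenever $\Lambda$ is in the range of $S$. This proves (i), because $S(\mathbf 1,0)=\Gamma$.

For (ii), set $h=X_0^{-1}\mathbf 1$ and $\Lambda'=X_0^{-1}\Lambda X_0^{-T}$. Then $\Lambda'\notin\operatorname{span}\{I,hh^T\}$, and

$$X_0^{-1}S(w,b)X_0^{-T}=b\,hh^T+\sum_kw_kq_kq_k^T.$$

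If $d\ge N-1$, Lemma S1(a) shows that $S$ is onto.

If $d\le N-2$, Lemma S1(b) shows that $S$ is injective and its range misses $\Lambda$. So $\mathcal R\circ S$ is coercive, and its minimum $R_d$ exceeds $\mathcal R^*$. The $\mathcal R_n$ are convex, so they converge uniformly on compact sets. Convexity and coercivity of the limit then give $\inf\mathcal R_n\to R_d$ in probability. ∎

### B.3 Principal axes

*Proof of Proposition 6.* By Proposition 2, $U^TU/n\to Q^T|M_\pi|Q$. The eigenvalue condition lets us choose a continuous function $\chi$ that vanishes near $0$ and equals $\operatorname{sgn}\lambda$ near $|\lambda|$, for each eigenvalue $\lambda$ of $M_\pi$. Then $u_i^T\chi(U^TU/n)u_j$ converges, on average over pairs, to the $(c(i),c(j))$ entry of $X_0\operatorname{sgn}(M_\pi)X_0^T=M$.

This score is unchanged by rotating $U$. When $U^TU$ is diagonal it is a Hadamard score, whose weights lie in $\{-1,0,1\}$ with probability tending to one.

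Under (1),

$$\Lambda_{lm}=M_{lm}+\log L+\log(\widetilde P_l/\bar P)+\log(\widetilde P_m/\bar P).$$

Since $n\rho_n\gg\log n$, Chernoff's bound gives $\deg(i)/(n\rho_n)\to\widetilde P_{c(i)}$ uniformly in $i$. So the degree feature and the intercept supply the missing terms.

In the log-normal model, $\det(M\otimes I+I\otimes M)$ is an analytic function of $W$. At $W=-I$, the matrix $M$ equals $-\mu I$ on $\mathbf 1^\perp$. Its eigenvalue on $\mathbf 1$ is negative by Jensen's inequality, since the entries of $\exp(M)$ average to $1/L$. The determinant is nonzero at this point, and hence almost surely. This gives invertibility and the eigenvalue condition.

By (S1), thresholding $M_{lm}$ at $-\log L$ amounts to thresholding $W_{lm}$ at $\mu/2+o_p(1)$. So does the Bayes rule. By the law of large numbers, the law of $W_{lm}$ for a test pair tends to $N(\mu,1)$ when $y=1$ and to $N(0,1)$ when $y=0$. Both accuracies therefore tend to $\Phi(\mu/2)$. ∎

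## C Proof of Theorem 4 and Corollary 5

### C.1 Proof overview

Everything follows from the next proposition. It says that, up to a factor $e^{O(\epsilon a^2)}$, an $a\times a$ corner of $W$ behaves as if it were independent of the same corner of $\Gamma=|M|$.

For $\epsilon\in(0,1/4)$, put $\sigma^2=(1+\epsilon)/(1-\epsilon)$. Let $\gamma_\sigma$ be the law of $\binom a2$ independent $N(0,\sigma^2)$ variables. For a set $\mathcal B\subseteq\mathbb R^{\binom a2}\times\operatorname{Sym}(a)$, define

$$\gamma^*(\mathcal B)=\sup_{Z}\gamma_\sigma\{y:(y,Z)\in\mathcal B\}.$$

**Proposition S2.** *For each $\epsilon\in(0,1/4)$ there is $\delta>0$ with the following property. Let $A\subseteq[\kappa]$ be deterministic, of size $a\le\delta\kappa$, with $\liminf a/\kappa>0$. There are an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ and a matrix $Y\in\operatorname{Sym}(a)$, both determined by $W$, such that for all large $\kappa$:*

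- *(a) $\|Y-W_{AA}\|_F\le C\sqrt\kappa$ on $\mathcal G$;*
- *(b) for every measurable $\mathcal B$,*
$$\mathbb P\big(\mathcal G,\ (Y^{\rm off},\Gamma_{AA})\in\mathcal B\big)\le e^{4\epsilon a^2}\gamma^*(\mathcal B)+e^{-\epsilon a^2/7};$$
- *(c) the law of $\Gamma_{AA}$ restricted to $\mathcal G$ is absolutely continuous.*

The proof has three steps.

1. Lemma S3 separates the one large eigenvalue of $M$ from the rest, and records some nondegeneracy bounds.
2. Lemma S4 compares $M$ with an orthogonally invariant matrix. The normalization in (1) confines $M$ to a hypersurface. We spread its law off that hypersurface with a rotation that leaves the corner unchanged.
3. Lemma S5 proves the estimate for invariant matrices, one row at a time.

By exchangeability we assume $1,2\notin A$.

### C.2 Typical properties of the limiting matrix

Let $\mathcal D$ be the set of symmetric matrices of the form

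$$H=\lambda\xi\xi^T+\mu\sqrt\kappa\,T,\qquad\|\xi\|=1,\quad T\xi=0,\quad\|T\|\le3,\quad\kappa^{3/4}\le|\lambda|\le\kappa^2.\tag{S2}$$

For large $\kappa$ this decomposition is unique up to the sign of $\xi$.

**Lemma S3.** *The event $\mathcal G_0$ on which the following hold has probability tending to one:*

- *(a) $\kappa^{-1}\le P_{lm}\le\kappa$ for all $l,m$, $\|W\|\le3\sqrt\kappa$, and $\|P^{-1}\|\le\kappa^2$;*
- *(b) $|(PM-MP)_{12}|\ge1/\kappa$;*
- *(c) $M\in\mathcal D$, and in its decomposition $\sqrt\kappa\,T-W$ has rank at most $3$.*

*Moreover, $\|T-W_0/\sqrt\kappa\|=o_p(1)$, and $\|\xi-\bar e\|=o_p(1)$ for a suitable sign of $\xi$.*

*Proof.* The first two bounds in (a) are standard Gaussian estimates. For the third we use Wegner's (1981) estimate. It states that if a symmetric $\kappa\times\kappa$ matrix has fixed off-diagonal entries and independent diagonal entries with densities at most $C$, then the expected number of eigenvalues in $[-s,s]$ is $O(C\kappa s)$. Log-normal densities are bounded, so we may take $s=\kappa^{-2}$.

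For (b), view $f=(PM-MP)_{12}$ as a function of $x=P_{11}$, with the other entries fixed. By (S1),

$$f'(x)=M_{12}-\frac{P_{12}}x+\frac{D_2+P_{12}-x}{D_1}+\frac{D_1-D_2}D=g(x)+o_p(1),$$

uniformly on compact subsets of $(0,\infty)$, where $g(x)=\mu W_{12}-c_0+1-P_{12}/x$.

Fix $\tau>0$. Since $g$ is increasing, the set $\{x\in[\tau,1/\tau]:|g(x)|\ge2\tau\}$ consists of at most two intervals. With probability tending to one, $|f'|\ge\tau$ on both. The part of this set where $|f|<1/\kappa$ then has length at most $4/(\tau\kappa)$. The probability that $P_{11}$ lies outside the set does not depend on $\kappa$, and tends to zero with $\tau$. As $P_{11}$ has a bounded density, (b) follows.

For (c), equation (S1) gives $\|M+c_0\kappa\bar e\bar e^T\|=O_p(\sqrt\kappa)$. By the Weyl and Davis–Kahan inequalities, the smallest eigenvalue of $M$ is $\lambda=-c_0\kappa+O_p(\sqrt\kappa)$, with an eigenvector satisfying $\|\xi-\bar e\|=O_p(\kappa^{-1/2})$. Hence, in operator norm,

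$$\mu\sqrt\kappa\,T=(I-\xi\xi^T)M(I-\xi\xi^T)=\mu W_0+O_p(1).$$

Since $\|W_0\|/\sqrt\kappa\to2$, we get $M\in\mathcal D$ with probability tending to one. The rank bound holds because $M-\mu W$ has rank at most $2$. ∎

### C.3 Comparison with an invariant ensemble

Let $R_\theta$ be the rotation by $\theta$ in the plane of coordinates $1$ and $2$. Take $\theta$ uniform on $[0,1]$ and independent of $W$, and put $M^\theta=R_\theta MR_\theta^T$.

**Lemma S4.** *There is a probability measure $\nu$ on $\mathcal D$, invariant under orthogonal conjugation, such that $\mathbb P(\mathcal G_0,\,M^\theta\in\cdot\,)\le\kappa^{C\kappa}\nu(\cdot)$.*

*Proof.* Rescaling $P$ leaves $M$ unchanged. So $M$ depends only on the projection $W^\circ$ of $W$ onto $J^\perp\subseteq\operatorname{Sym}(\kappa)$. We apply the area formula to

$$\Theta:(\mu W^\circ,\theta)\mapsto M^\theta,$$

which maps between spaces of the same dimension $N$.

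*Inverting the map.* Let $F=\exp(M)$ and $r_l=LD_l/D$. By (S1), $Fr=\mathbf 1$. So $M$ lies on the hypersurface

$$\Psi(M):=\mathbf 1^T\exp(M)^{-1}\mathbf 1=L.$$

Also, $\mu W^\circ$ is the projection onto $J^\perp$ of the matrix with entries $M_{lm}+\log r_l+\log r_m$. In particular $M$ determines $W^\circ$ on $\mathcal G_0$. On that event, $\|M\|$, $\|F\|$, $\|F^{-1}\|$ and all $r_l^{\pm1}$ are at most $\kappa^C$.

Write $\circ$ for the entrywise product. The derivative of $\Psi$ at $M$ is

$$\Psi'(H)=-r^T(F\circ H)r=-(L/D)\langle P,H\rangle.$$

Let $\Omega$ be the generator of $R_\theta$, and put $H_0=\Omega M-M\Omega$. Then $|\langle P,H_0\rangle|=2|(PM-MP)_{12}|$. By Lemma S3,

$$|\Psi'(H_0)|\ge\kappa^{-4}.\tag{S3}$$

*The Jacobian.* A tangent vector $(\mu\dot W^\circ,\dot\theta)$ has image $R_\theta HR_\theta^T$, where $H=\dot M+\dot\theta H_0$. Since $\Psi'(\dot M)=0$, we recover

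$$\dot\theta=\frac{\Psi'(H)}{\Psi'(H_0)},\qquad\dot M=H-\dot\theta H_0,\qquad\dot r=-F^{-1}(F\circ\dot M)r.$$

Then $\mu\dot W^\circ$ is the projection onto $J^\perp$ of $(\dot M_{lm}+\dot r_l/r_l+\dot r_m/r_m)_{lm}$.

Identify the $\theta$-axis isometrically with $\operatorname{span}\{J\}$. The tangent vector then differs from $H$ by a multiple of $H_0$ plus a matrix $z\mathbf 1^T+\mathbf 1z^T$. So the inverse derivative of $\Theta$ is an isometry plus a map of rank at most $\kappa+1$ and norm at most $\kappa^C$. At most $\kappa+1$ of its singular values exceed $1$. Its determinant is therefore at most $\kappa^{C\kappa}$ in modulus.

*The multiplicity.* A preimage of a given matrix $H$ is determined by its angle, which is a root of $\theta\mapsto\Psi(R_\theta^THR_\theta)-L$. At a root arising from $\mathcal G_0$, the derivative has modulus at least $\kappa^{-4}$, by (S3). Within a polynomially small distance of that root, the bounds on $F$ and $F^{-1}$ persist up to a factor of $2$. The second derivative is polynomially bounded there. Such roots are therefore $\kappa^{-C}$-separated, and there are at most $\kappa^C$ of them.

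*The density.* The density of $\mu W^\circ$ is $(4\pi\mu^2)^{-(N-1)/2}\exp(-\|W^\circ\|_F^2/4)$. On $\mathcal G_0$, the matrices $W^\circ$ and $\sqrt\kappa\,T$ have operator norm at most $C\sqrt\kappa$, and their difference has rank at most $4$. So their squared Frobenius norms differ by at most $C\kappa$. The area formula now bounds the density of $M^\theta$ on $\mathcal G_0$ by

$$\kappa^{C\kappa}(4\pi\mu^2)^{-N/2}\exp(-\kappa\|T\|_F^2/4)\,\mathbb 1[H\in\mathcal D],$$

where $T=T(H)$ is given by (S2). This function is invariant under conjugation.

It remains to bound its integral. Put $H'=\mu\sqrt\kappa\,T$, viewed as an operator on $\xi^\perp$. The volume element is $2^{(\kappa-1)/2}|\det(\lambda I-H')|\,d\lambda\,d\xi\,dH'$. On $\mathcal D$, the determinant and the ranges of $\lambda$ and $\xi$ contribute at most $\kappa^{C\kappa}$. The Gaussian integral over $H'$ is at most $(4\pi\mu^2)^{(N-\kappa)/2}$. So the total mass is at most $\kappa^{C\kappa}$, and normalizing gives $\nu$. ∎

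### C.4 Corners of an invariant matrix

Under the semicircle law on $[-2,2]$, the functions $1,x,|x|$ have the positive definite Gram matrix

$$G_0=\begin{pmatrix}1&0&\beta\\0&1&0\\\beta&0&1\end{pmatrix},\qquad\beta=\frac8{3\pi}.$$

The orthogonality of $x$ and $|x|$ is what makes the two corners nearly independent.

Let $T$ be a symmetric operator on a Euclidean space of dimension $\kappa-1$. Call $T$ *spread* if $\|T\|\le3$ and $|T|$ has at least $3a$ eigenvalues in each of $[0,1/2]$ and $[1,3]$. For orthonormal vectors $o_1,\dots,o_a$, define

$$Y_{lm}=\sqrt\kappa\,o_l^TTo_m,\qquad Z_{lm}=\sqrt\kappa\,o_l^T|T|o_m.\tag{S4}$$

Let $\mathcal H_l$ be the event that the Gram matrix of $(o_m,To_m,|T|o_m)_{m\le l}$ lies between $(1-\epsilon)G_0\otimes I_l$ and $(1+\epsilon)G_0\otimes I_l$ in the semidefinite order. Let $\mathcal H_0$ be the sure event.

**Lemma S5.** *Let $T$ be fixed and spread, let $3a\le\epsilon\kappa$, and let $o_1,\dots,o_a$ be a uniformly random orthonormal family. Then for every measurable $\mathcal B$,*

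$$\mathbb P\big(\mathcal H_a,\ (Y^{\rm off},Z)\in\mathcal B\big)\le(6\kappa)^a\big(e^{3\epsilon a^2}\gamma^*(\mathcal B)+e^{-\epsilon a^2/6}\big).$$

*The law of $Z$ restricted to $\mathcal H_a$ is absolutely continuous.*

*Proof. Off-diagonal entries.* Condition on $o_1,\dots,o_{l-1}$, and suppose $\mathcal H_{l-1}$ holds. Then $o_l$ is uniform on the unit sphere of their orthogonal complement, a space of dimension $p=\kappa-l$.

The vector $\zeta_l=(Y_{lm},Z_{lm})_{m<l}$ has $k=2(l-1)$ coordinates. They are $\sqrt\kappa$ times the inner products of $o_l$ with the projections of $To_m$ and $|T|o_m$ onto that complement. The Gram matrix $\Sigma$ of these projections is a Schur complement. Schur complements are monotone in the semidefinite order, so

$$(1-\epsilon)\Sigma_0\preceq\Sigma\preceq(1+\epsilon)\Sigma_0,\qquad\Sigma_0=\operatorname{diag}(1,1-\beta^2)\otimes I_{l-1}.$$

The vector $\Sigma^{-1/2}\zeta_l$ is $\sqrt\kappa$ times $k$ coordinates of a uniform point on the sphere. Its density at $x$ is

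$$\frac{\prod_{j=1}^{k/2}(p/2-j)}{(\pi\kappa)^{k/2}}\Big(1-\frac{\|x\|^2}\kappa\Big)_+^{(p-k-2)/2}\le(2\pi)^{-k/2}e^{-(1-\epsilon)\|x\|^2/2},$$

because $p-k-2=\kappa-3l\ge(1-\epsilon)\kappa$. So the conditional density of $\zeta_l$ is at most the $N(0,\sigma^2\Sigma_0)$ density multiplied by

$$\Big(\frac{1+\epsilon}{(1-\epsilon)^2}\Big)^{l-1}\le e^{4\epsilon(l-1)}.\tag{S5}$$

*Diagonal entries.* Now condition also on $\zeta_l$. Then $o_l=o'+\varrho_ls$, where $o'$ and $\varrho_l\ge0$ are known. The vector $s$ is uniform on the unit sphere of

$$\mathcal V=\operatorname{span}\{o_m,To_m,|T|o_m:m<l\}^\perp.$$

Let $\mathcal H_l'=\mathcal H_{l-1}\cap\{\varrho_l^2\ge1/2\}$. This event is determined by the conditioning. It contains $\mathcal H_l$, since $\varrho_l^2$ is again a Schur complement and is at least $1-\epsilon$ on $\mathcal H_l$. Suppose $\mathcal H_l'$ holds.

The space $\mathcal V$ has codimension less than $3a$. By interlacing, the compression of $|T|$ to $\mathcal V$ has two eigenvalues at least $1/2$ apart. Let $(r,\vartheta)$ be the polar coordinates of $s$ in the plane of the two corresponding eigenvectors. Given everything except $\vartheta$, this angle is uniform and $Z_{ll}=\psi(\vartheta)$ is a trigonometric polynomial of degree two. Its second harmonic has amplitude $b\ge\sqrt\kappa\,r^2/8$.

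We can write $|\psi'(\vartheta)|=b\prod_{j=1}^4|e^{i\vartheta}-z_j|$ for some complex $z_j$. So $\{|\psi'|\le b\tau\}$ has measure at most $C\tau^{1/4}$. Also $\psi$ takes each value at most four times. For a Borel set $\mathcal I\subseteq\mathbb R$, this gives

$$\mathbb P(\psi(\vartheta)\in\mathcal I)\le C\tau^{1/4}+\frac{C|\mathcal I|}{b\tau}.$$

Take $\tau=(|\mathcal I|/b)^{4/5}$ and use $\mathbb E\,r^{-2/5}\le C\kappa^{1/5}$. The conditional probability that $Z_{ll}\in\mathcal I$ is then at most $\kappa|\mathcal I|^{1/5}$.

Thus $Z_{ll}$ has a conditional density $g_l$. Since $|\{g_l>u\}|\le1/u$, the conditional probability that $g_l(Z_{ll})>u$ is at most $\kappa u^{-1/5}$. Integrating, the conditional expectation of $g_l(Z_{ll})^{1/6}$ is at most $6\kappa$.

*Combining the rows.* Put $\Xi=\prod_lg_l(Z_{ll})$. We have $\mathcal H_a\subseteq\bigcap_l\mathcal H_l'$. Taking conditional expectations from $l=a$ down to $l=1$ gives

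$$\mathbb E[\mathbb 1_{\mathcal H_a}\Xi^{1/6}]\le(6\kappa)^a.\tag{S6}$$

Apply the same backward induction to $f/\Xi$, for a nonnegative function $f$ of $(Y^{\rm off},Z)$. Each factor $1/g_l$ turns the conditional law of $Z_{ll}$ into at most Lebesgue measure on $[0,3\sqrt\kappa]$. Bound (S5) replaces the law of $\zeta_l$ by a Gaussian law that does not depend on the past. Under that law the $Y$ and $Z$ coordinates are independent. Therefore

$$\mathbb E\big[\mathbb 1_{\mathcal H_a}f(Y^{\rm off},Z)/\Xi\big]\le e^{2\epsilon a^2}\iint f(y,Z)\,\gamma_\sigma(dy)\,\omega(dZ),\tag{S7}$$

where $\omega$ is an absolutely continuous measure on $\operatorname{Sym}(a)$ of mass $(3\sqrt\kappa)^a$.

On $\{\Xi\le e^{\epsilon a^2}\}$, use (S7) with $f=\mathbb 1_{\mathcal B}$. On the complement, use (S6) and Markov's inequality. This proves the bound. Absolute continuity follows from (S7), since $\Xi$ is finite almost surely on $\mathcal H_a$. ∎

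### C.5 Proof of Proposition S2

Let $H\in\mathcal D$ have decomposition (S2), with $\|\xi_A\|<1$. Put $B=(I-\xi_A\xi_A^T)^{1/2}$, and let $E_A$ be the $\kappa\times a$ matrix of coordinate vectors indexed by $A$. The columns $o_l$ of $(I-\xi\xi^T)E_AB^{-1}$ are orthonormal and lie in $\xi^\perp$. Define $Y$ and $Z$ by (S4). Then

$$\sqrt\kappa\,T_{AA}=BYB,\qquad|H|_{AA}=|\lambda|\xi_A\xi_A^T+\mu BZB.\tag{S8}$$

Let $\mathcal H\subseteq\mathcal D$ be the set of such $H$ for which $T$ is spread on $\xi^\perp$ and $\mathcal H_a$ holds. The rotation $R_\theta$ fixes the coordinates in $A$. So conjugating by $R_\theta$ preserves $Y$, $|H|_{AA}$ and membership in $\mathcal H$. We take $Y=Y(M)$ and $\mathcal G=\mathcal G_0\cap\{M\in\mathcal H\}$.

*The event $\mathcal G$ is likely.* By Lemma S3 and Wigner's semicircle law, $T$ is spread with probability tending to one if $\delta$ is small.

The blocks of the Gram matrix in $\mathcal H_a$ are compressions of $f(T)$ for $f\in\{1,x,|x|,x^2,x|x|\}$. Replacing $(T,\xi)$ by $(W_0/\sqrt\kappa,\bar e)$ changes each block by $o_p(1)$ in operator norm. This follows from Lemma S3 and uniform approximation of $f$ by polynomials.

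On $\bar e^\perp$, the matrix $W_0$ is a GOE matrix. Condition on its eigenvalues, with $\|W_0\|\le3\sqrt\kappa$. For a fixed unit vector $o\in\bar e^\perp$, concentration on the sphere shows that $o^Tf(W_0/\sqrt\kappa)o$ is within $u$ of the normalized trace, except with probability $2e^{-\kappa u^2/C}$. Take a union bound over a $1/4$-net, of size at most $9^a$, of the unit sphere in the $a$-dimensional subspace. Each block is then within $C\sqrt\delta+o(1)$ of the corresponding block of $G_0\otimes I_a$, with probability tending to one. Since $G_0$ is positive definite, $\mathbb P(\mathcal G)\to1$ for a small enough $\delta\le\epsilon/3$.

*Part (a).* The matrix $B-I$ has rank at most one, so $Y-BYB$ has rank at most $2$. By (S8) and Lemma S3(c), $BYB-W_{AA}$ has rank at most $3$. Both have operator norm at most $6\sqrt\kappa$.

*Parts (b) and (c).* By rotation invariance of these quantities and Lemma S4,

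$$\mathbb P\big(\mathcal G,\ (Y^{\rm off},\Gamma_{AA})\in\mathcal B\big)\le\kappa^{C\kappa}\,\nu\big\{H\in\mathcal H:(Y^{\rm off},|H|_{AA})\in\mathcal B\big\}.$$

Under $\nu$, condition on the spectrum and on $\xi$. Then $T$ is a Haar conjugate of a fixed operator on $\xi^\perp$. Equivalently, $T$ is fixed and the $o_l$ are uniformly random. By (S8), $|H|_{AA}$ is a fixed invertible affine function of $Z$.

Lemma S5 now gives (c). It also gives (b), because $\kappa^{C\kappa}(6\kappa)^a=e^{o(a^2)}$. ∎

### C.6 The lower bound for link classifiers

*Proof of Theorem 4. Constants.* Let $g\sim N(0,1)$. Put $h(x)=\min\{e^{\mu x-\mu^2/2},h_*\}$, with $h_*$ so large that $\mathbb Eh(g)\ge1-t/4$. Choose $\epsilon\in(0,1/4)$ such that

$$\epsilon\le\frac{t^2}{100h_*^2},\qquad|\mathbb Eh(\sigma g)-\mathbb Eh(g)|\le\frac t4.$$

Put $h_0=h-\mathbb Eh(\sigma g)$. Take $\delta$ from Proposition S2, and an integer $K\ge\max\{3/\delta,\,4h_*/t\}$. Finally choose $c_t\in(0,1)$ with $c_t\log(e/c_t)\le\epsilon/K^2$.

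*Reduction to corners.* By the law of large numbers,

$$\frac1{\kappa^2}\sum_{l,m}\Big|\frac{P_{lm}}{\bar P}-1-h_0(W_{lm})\Big|\le\frac{3t}4+o_p(1).\tag{S9}$$

Split $[\kappa]$ into groups $A_1,\dots,A_K$ whose sizes differ by at most one. Let $\hat x_l$ be the rows of $X+\eta G$. Pairs within a group contribute at most $h_*/K+o(1)\le t/4+o(1)$ to $\kappa^{-2}\sum_{l,m}h_0(W_{lm})\phi(\hat x_l,\hat x_m)$.

We claim that for each $i\ne j$, with probability tending to one,

$$\sup_{\phi\in\mathcal F}\sum_{l\in A_i,\,m\in A_j}h_0(W_{lm})\phi(\hat x_l,\hat x_m)\le\Big(\frac t2+o(1)\Big)|A_i||A_j|.\tag{S10}$$

There are boundedly many pairs $(i,j)$. So (2), (S9) and (S10) give $\sup_\phi\operatorname{acc}\le1/2+3t/4+o_p(1)$, which proves the theorem.

*Proof of the claim.* Apply Proposition S2 to $A=A_i\cup A_j$. For large $\kappa$ we have $\kappa/K\le a\le\delta\kappa$ and $|A_i||A_j|\ge a^2/5$. The function $h_0$ is Lipschitz. By part (a), replacing $W_{lm}$ by $Y_{lm}$ in (S10) changes the sum by $O(\kappa^{3/2})$ on $\mathcal G$.

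Given $W$, the rows of $X$ indexed by $A$ have the law of $\Gamma_{AA}^{1/2}Q'$, where $Q'$ consists of $a$ rows of an independent Haar matrix. Use this representation, and condition on $Q'$ and $G$. The vectors $(\hat x_l)_{l\in A}$ are then a fixed function of $\Gamma_{AA}$.

Let $\mathcal B$ be the set of $(y,\Gamma_{AA})$ for which

$$\sup_{\phi\in\mathcal F}\sum_{l\in A_i,\,m\in A_j}h_0(y_{lm})\phi(\hat x_l,\hat x_m)>\frac t2|A_i||A_j|.$$

Fix $\Gamma_{AA}$. By Sauer's (1972) lemma, a family of VC dimension at most $c_t\kappa^2$ produces at most $(e/c_t)^{c_t\kappa^2}\le e^{\epsilon a^2}$ labelings of any $\kappa^2$ inputs. For each labeling, the summands under $\gamma_\sigma$ are independent and centered, with ranges of length at most $h_*$. Hoeffding's inequality gives

$$\gamma^*(\mathcal B)\le\exp\Big(\epsilon a^2-\frac{t^2a^2}{10h_*^2}\Big)\le e^{-9\epsilon a^2}.$$

By Proposition S2(b), the probability that $\mathcal G$ holds and $(Y^{\rm off},\Gamma_{AA})\in\mathcal B$ is at most $e^{-5\epsilon a^2}+e^{-\epsilon a^2/7}$. This bound is uniform in $Q'$ and $G$, and tends to zero. ∎

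### C.7 Passing to finite networks

*Proof of Corollary 5.* Use the coupling of Proposition 2, and condition on $W$ and $Q$ while $n\to\infty$.

*Case (i).* The family has VC dimension at most $d+1$. Normalize $\|(w,b)\|=1$; the zero score has accuracy $1/2$. The score of a test pair converges in probability to the corresponding entry of $S(w,b)$, uniformly in $(w,b)$. So only pairs with a limiting score near zero can change label.

Let $m_0$ be the largest test probability of a set of community pairs on which some $S(w,b)$ with $\|(w,b)\|=1$ vanishes. There are finitely many sets of pairs and the sphere is compact. Hence, for small $\tau>0$, every set $\{(l,m):|S(w,b)_{lm}|\le\tau\}$ is contained in such a zero set. It follows that

$$\sup_\phi\operatorname{Acc}_n(\phi)\le\sup_\phi\operatorname{acc}(\phi;X)+m_0+o_p(1).$$

To bound $m_0$, split $[\kappa]$ into $K$ groups as above and take $A=A_i\cup A_j$. By Proposition S2(c), the law of $\Gamma_{AA}$ on $\mathcal G$ is absolutely continuous with respect to a Wishart law. So the law of $\Gamma_{AA}^{1/2}Q'$ on $\mathcal G$ is absolutely continuous on $\mathbb R^{a\times d}$.

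For any $d+1$ pairs in $A_i\times A_j$, consider the determinant of the feature vectors $(1,x_l\circ x_m)$. It is a nonzero polynomial. Indeed, distinct monomials are linearly independent, so the possible values of each nonconstant column span $\mathbb R^{d+1}$. Thus, almost surely on $\mathcal G$, no zero set contains more than $d$ pairs of $A_i\times A_j$.

With probability tending to one, every zero set therefore contains a fraction at most $K^2c_t+1/K+o(1)$ of all pairs. The average of $(P_{lm}/\bar P)^2$ tends to $e^{\mu^2}$. By Cauchy–Schwarz,

$$m_0\le C(K^2c_t+1/K)^{1/2}+o_p(1).$$

Taking $K$ large and then $c_t$ small makes the first term less than $t/2$. Theorem 4 with $\eta=0$ completes this case.

*Case (ii).* The total variation distance between $N(x,\eta^2I)$ and $N(x',\eta^2I)$ is at most $\|x-x'\|/\eta$. So, uniformly in $\phi$,

$$\operatorname{Acc}_n(\phi)\le\mathbb E_G\operatorname{acc}(\phi;X+\eta G)+m_1+o_p(1).$$

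Here $m_1$ is the limiting probability that both nodes of a test pair lie in the same community, and it tends to zero in probability as $\kappa\to\infty$. Move the supremum over $\phi$ inside $\mathbb E_G$. Accuracies are at most $1$, so Theorem 4 and Markov's inequality give the result. ∎
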